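\documentclass{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Law}{Law}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}

\title{Numerical heating of splitting integrators\\ for confined Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
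Splitting integrators for kinetic Langevin dynamics with elastic reflection make a first-order energy error at each collision. We study how these errors accumulate. The domain is smooth and bounded, the potential is smooth with a normal derivative that does not vanish identically, and the simulation starts in equilibrium. The scheme alternates an Ornstein--Uhlenbeck step of friction $\gamma\le1$ with any composition of billiard drifts and kicks that has order at least two without walls. We prove three results as the step size $h$ tends to zero. First, for $h^2|\log h|^\alpha\le\gamma\le h$, with $\alpha$ a fixed constant, the mean energy error grows at an explicit rate $\Gamma h^2$, up to times $h^{-2}|\log h|^{-\alpha}$. At equal cost, Verlet minimizes this rate. Second, for $\gamma\gg h^2$ the long-run bias of $|p|^2$ is at least $(\Gamma-o(1))h^2/\gamma$. Thus no such scheme samples the phase-space Gibbs measure with order above two, even with negative coefficients. Third, for $\gamma=O(h^2)$ every such scheme is inconsistent in the long run. For $\gamma=o(h^2)$ its kinetic temperature tends to infinity, provided the normal force is nonzero almost everywhere on the wall. We assume neither convexity nor chaos, and we use no regularity of the Kolmogorov equation.
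\end{abstract}

\section{Introduction}

A sampler for a distribution on a bounded set needs a rule at the boundary, and for kinetic Langevin dynamics the natural rule is to let the particle bounce. Leimkuhler, Sharma and Tretyakov \cite{LST} inserted a billiard step into the usual splitting integrators. They found that weak order two survives, although a single bounce changes the energy by an amount of first order in the step size $h$. These errors cancel on average, because a collision falls at an essentially random moment within a step. The present paper concerns what is left after the cancellation. The remainder acts as a source of heat at the wall. No choice of splitting coefficients removes it, and it overwhelms the thermostat when the friction is below $h^2$.

Let $G\subset\R^d$ be a bounded smooth domain with outward unit normal $n$, let $U$ be a potential, and let $\gamma>0$. The confined Langevin dynamics at unit temperature is
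\begin{equation}\label{cld}
\begin{aligned}
&dQ=P\,dt,\qquad dP=-\nabla U(Q)\,dt-\gamma P\,dt+\sqrt{2\gamma}\,d\mathsf w &&\text{while }Q\in G,\\
&P(t)=P(t^-)-2\big(P(t^-)\cdot n\big)n&&\text{when }Q(t)\in\partial G,
\end{aligned}
\end{equation}
where $\mathsf w$ is a standard Wiener process. Other temperatures reduce to this one by scaling. For every $\gamma$, the dynamics preserves the Gibbs measure
\[
\mu(dq\,dp)\propto e^{-H(q,p)}\,dq\,dp,\qquad H(q,p)=\tfrac12|p|^2+U(q),\qquad (q,p)\in G\times\R^d .
\]

\subsection{Motivation and related work}

\paragraph{The order of a sampler} In the absence of walls, a symplectic integrator of order $r$ combined with an exact Ornstein--Uhlenbeck step samples $\mu$ with order $r$, under suitable conditions on $U$ \cite{BO,AVZ}. Expansions of the bias for the common splittings are given in \cite{LMS}. With walls, second order is demonstrated numerically in \cite{LST}, and it is justified there in a half-space under smoothness hypotheses on the Kolmogorov equation. Such smoothness is limited in general \cite{RW}. It is natural to ask whether better compositions give a higher order, as they do in free space.

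\paragraph{Energy drift} For analytic potentials, symplectic integrators conserve energy approximately over exponentially long times \cite{BG,HLW}. Collisions spoil this property, which motivated the corrected collision algorithms of \cite{HLL,BL}. The local energy error of the leapfrog method at an interface is also computed in \cite{DBZM}. Random-walk models of energy error have been proposed and tested numerically for other integrators \cite{HMS}. Similar random-phase arguments are classical for Fermi acceleration \cite{LL}, where rigorous diffusion results use hyperbolicity \cite{DD}. The analysis of collisional integrators for random Hamiltonian systems is raised as a problem in \cite{LST}.

\paragraph{Weak damping} A small friction is chosen when the thermostat should disturb the Hamiltonian motion as little as possible. For the exact dynamics this affects the speed of convergence (see \cite{DFZ} for convex domains), but it does not affect the limit. We ask how small the friction can be before a collisional integrator gives the wrong answer.

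\paragraph{Work and entropy production} The accumulated energy error of the deterministic substeps was proposed as a diagnostic in \cite{BP}. It was interpreted as thermodynamic work in \cite{SCC}. We use this interpretation, together with the fluctuation identities of Jarzynski and Seifert \cite{Jar,Sei}. We also borrow martingale approximation from \cite{KV}, the Feynman--Kac eigenvalue bound familiar from hydrodynamic limits \cite{KL}, and the idea of Moser's logarithmic estimate \cite{Mos}.

\subsection{Contributions and overview}

We treat every splitting of the Hamiltonian part into billiard drifts and kicks that has order at least two without walls. Let $W_N$ be its accumulated energy error at time $T=Nh$, starting from $\mu$, and let $\Theta$ be the long-run bias of $|p|^2$. Both are governed by the constant
\[
\Gamma=2\Lambda\sqrt{\frac2\pi}\;\frac{\int_{\partial G}(\partial_nU)^2e^{-U}\,dS}{\int_Ge^{-U}\,dq},
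\]
where $\Lambda>0$ depends only on the splitting coefficients and equals $1/12$ for Verlet. Table~\ref{tab} summarizes the results.

\begin{table}[htbp]
\centering
\caption{Behaviour as $h\to0$ when $\partial_nU\not\equiv0$. The last row requires $\partial_nU\neq0$ almost everywhere on $\partial G$.}\label{tab}
\begin{tabular}{c|c|c}
Friction & $\E W_N$ at time $T\approx1/\gamma$ & Long-run bias $\Theta$\\ \hline
\rule{0pt}{11pt}$h^2\ll\gamma\le1$ & $(\Gamma+o(1))h^2/\gamma$, if $h^2|\log h|^\alpha\le\gamma\le h$ & at least $(\Gamma-o(1))h^2/\gamma$\\
$\gamma\asymp h^2$ & bounded away from $0$ & bounded away from $0$\\
$\gamma\ll h^2$ & tends to $\infty$ & tends to $\infty$
\end{tabular}
\end{table}

Two consequences stand out. The order found in \cite{LST} cannot be exceeded within this class, and the Verlet-based schemes proposed there have the smallest heating rate at equal cost. In addition, on the relaxation time scale $1/\gamma$, the critical friction is $h^2$ up to logarithms. Our upper bound covers times up to $h^{-2}|\log h|^{-\alpha}$; we prove no upper bound for infinite time.

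The main difficulty is that the noise is very weak, so the collision phases cannot be taken to be independent. For the upper bound we write the collision error, averaged along the preceding flight, as a divergence in momentum. This works uniformly down to nearly grazing collisions. For the order barrier we show that the endpoints of a short trajectory do not reveal its collision phase, which forces entropy production. When $\gamma=O(h^2)$ we use a different mechanism. The numerical map is discontinuous in the phase, while the density of the chain has bounded Fisher information in momentum. Matching the density across the discontinuity makes its limit at the wall independent of the normal speed, which is impossible for a nonzero integrable density.

Section~\ref{sec:pre} contains notation and assumptions. Section~\ref{sec:num} defines the schemes and states the theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} lists what remains open.

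\section{Preliminaries}\label{sec:pre}

\textbf{Notation.} We write $z=(q,p)$. Let $\rho(q)$ be the signed distance to $\partial G$, positive in $G$. Fix $r_0>0$ such that $\rho$ is smooth on $\{|\rho|\le2r_0\}$, and call $\{0\le\rho<r_0\}$ the \emph{collar}. Near the wall we put
\[
n=-\nabla\rho,\qquad \partial_nU=\nabla U\cdot n,\qquad u=p\cdot n,\qquad p_t=p-un,\qquad \theta=\frac{\rho}{hu}.
\]
The \emph{phase} $\theta$ is approximately the number of steps until impact. It is negative after impact. For measures, $\|\cdot\|$ is the total variation norm. Positive constants $c,C$ may change from line to line, and may depend on $G$, $U$ and the splitting coefficients.

\begin{assumption}\label{A1}
$G\subset\R^d$, $d\ge1$, is bounded, open and connected, with $C^\infty$ boundary. The potential $U$ belongs to $C^\infty(\bar G)$, and $\partial_nU$ does not vanish identically on $\partial G$. The friction satisfies $0<\gamma\le1$.
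\end{assumption}

\begin{assumption}\label{A2}
$\partial_nU\ne0$ almost everywhere on $\partial G$, with respect to surface measure.
\end{assumption}

Assumption~\ref{A2} is used only in Theorem~\ref{thC}(ii). It follows from Assumption~\ref{A1} if $\partial G$ is connected and both $\partial G$ and $U$ are analytic. We extend $U$ to a smooth function on $\R^d$ with compact support.

\subsection{Elementary flows}

Let $A_t$, $t\in\R$, be the billiard flow in $G$ (the step A$_c$ of \cite{LST}), and let $B_t(q,p)=(q,p-t\nabla U(q))$. Almost every billiard trajectory has finitely many collisions in bounded time, all transversal, and $A_t$ preserves Lebesgue measure \cite[Chapter~6]{CFS}. Our chains have absolutely continuous laws, so we ignore the exceptional null set.

For a probability density $F$ on $G\times\R^d$, let $\mathcal O_tF$ solve $\partial_tF=\dv_p(\nabla_pF+pF)$. Let $\Ent(F)$ be the relative entropy with respect to $\mu$, and set
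\[
I(F)=\int\frac{|\nabla_pF+pF|^2}{F}=\int\frac{|\nabla_pF|^2}{F}+\int|p|^2F-2d .
\]
We use the following standard facts \cite{BGL}. The functional $I$ is convex and nonincreasing along $\mathcal O_t$, and $\frac{d}{dt}\Ent(\mathcal O_tF)=-I(\mathcal O_tF)$. The corresponding semigroup $O_t$ on observables is self-adjoint in $L^2(\mu)$, and in that norm
\begin{equation}\label{ou}
\|g\|^2-\|O_tg\|^2\ge2t\|\nabla_pO_tg\|^2 .
\end{equation}

\section{Numerical methods}\label{sec:num}

\subsection{Splitting schemes}

Fix real numbers $a_i,b_i$, $1\le i\le J$, of either sign, and put $c_i=a_1+\dots+a_i$. We consider
\begin{equation}\label{split}
\Psi=B_{b_Jh}\circ A_{a_Jh}\circ\dots\circ B_{b_1h}\circ A_{a_1h},\qquad
c_J=1,\quad\sum_ib_i=1,\quad\sum_ib_ic_i=\frac12 .
\end{equation}
These conditions say that $\Psi$ has order at least two when there is no wall. The chain $Z_k=(Q_k,P_k)$ is defined by
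\begin{equation}\label{chain}
Z_0\sim\mu,\qquad (Q_{k+1},P_k')=\Psi(Z_k),\qquad P_{k+1}=e^{-\gamma h}P_k'+\sqrt{1-e^{-2\gamma h}}\,\xi_{k+1},
\end{equation}
with independent standard Gaussian vectors $\xi_k$. We denote its transition operator by $\T$.

Observed after the O step, the schemes [OBA$_c$BO] and [A$_c$BOBA$_c$] of \cite{LST} correspond to $\Psi=B_{h/2}A_hB_{h/2}$. The schemes [BA$_c$OA$_c$B] and [OA$_c$BA$_c$O] correspond to $\Psi=A_{h/2}B_hA_{h/2}$. We call both maps Verlet.

Put $T=Nh$ and define
\[
e=H\circ\Psi-H,\qquad W_N=\sum_{k<N}e(Z_k),\qquad \Theta=\liminf_{N\to\infty}\frac1N\sum_{k=1}^N\E|P_k|^2-d .
\]
Both $W_N$ and $\Theta$ would vanish if $\Psi$ were the exact Hamiltonian flow with reflection. Computing the mean energy change in an O step gives
\begin{equation}\label{balance}
\E W_N=\E H(Z_N)-\mu(H)+\frac{e^{2\gamma h}-1}{2}\sum_{k=1}^N\big(\E|P_k|^2-d\big).
\end{equation}
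Thus $\E W_N$ is the energy gained by the particle plus the heat passed to the thermostat. Since $|P_{k+1}|\le e^{-\gamma h}(|P_k|+Ch)+|\xi_{k+1}|$, we have $(\E|P_k|^4)^{1/4}\le C/(\gamma h)$ for all $k$. Therefore
\begin{equation}\label{theta}
\liminf_{N\to\infty}\frac{\E W_N}{\gamma T}=\frac{e^{2\gamma h}-1}{2\gamma h}\,\Theta .
\end{equation}

\subsection{The heating constant}

With $\{\cdot\}$ denoting the fractional part, define
\[
K(\theta)=\sum_ib_i\Big(\{\theta-c_i\}-\frac12\Big),\qquad \Lambda=\int_0^1K(\theta)^2\,d\theta,\qquad \mathcal C=\bigcup_i(c_i+\mathbb Z).
\]
The sawtooth $K$ has period one and mean zero. It has slope one outside the set of \emph{cuts} $\mathcal C$, which contains $\mathbb Z$. If $\mu(y,p)$ denotes the Gibbs density, the constant of the introduction is
\begin{equation}\label{Gamma}
\Gamma=2\Lambda\int_{\partial G}\int_{u>0}u^3(\partial_nU)^2\mu(y,p)\,dp\,dS(y).
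\end{equation}

\begin{proposition}\label{opt}
If $\Psi$ uses $r$ gradient evaluations per step, then $\Lambda\ge1/(12r^2)$. Equality holds for $r$ Verlet steps of size $h/r$.
\end{proposition}

\begin{proof}
Kicks whose times $c_i$ differ modulo one need separate evaluations. Hence the jumps of $K$ divide the circle into at most $r$ arcs, of lengths $l_i$. On each arc $K$ has slope one, so $\Lambda\ge\sum l_i^3/12\ge1/(12r^2)$. For Verlet steps the arcs are equal and $K$ has mean zero on each of them.
\end{proof}

\subsection{Main results}

The first theorem gives the exact rate of heating. Its range of times includes the relaxation time $1/\gamma$.

\begin{theorem}\label{thA}
Let Assumption~\ref{A1} hold and put $L=|\log h|$. There is $\alpha>0$ such that, as $h\to0$,
\[
\E W_N=(\Gamma+o(1))\,h^2T,\qquad \E W_N^2=(2\Gamma+o(1))\,h^2T,
\]
uniformly for $h^2L^\alpha\le\gamma\le h$ and $L^\alpha\le T\le h^{-2}L^{-\alpha}$. In this range the relative entropy of $\Law(Z_N)$ with respect to $\mu$ is at most $(\Gamma+o(1))h^2T$, and so tends to zero.
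\end{theorem}

The second theorem shows that the same rate is a lower bound for all long times and all $\gamma\gg h^2$.

\begin{theorem}\label{thB}
Let Assumption~\ref{A1} hold. Along any sequence with $h\to0$, $h^2/\gamma\to0$ and $T\to\infty$,
\[
\liminf\frac{\E W_N}{h^2T}\ge\Gamma,\qquad \liminf\frac{\gamma\,\Theta}{h^2}\ge\Gamma .
\]
In particular, at fixed $\gamma$, no scheme \eqref{split}--\eqref{chain} computes the ergodic average of $|p|^2$ with error $o(h^2)$.
\end{theorem}

The third theorem describes the failure at and below $\gamma\asymp h^2$.

\begin{theorem}\label{thC}
Let Assumption~\ref{A1} hold, and consider any sequence with $h\to0$ and $\gamma T\ge1/2$.
\begin{itemize}
\item[(i)] If $\gamma/h^2$ is bounded, then $\liminf\E W_N/(\gamma T)>0$ and $\liminf\Theta>0$.
\item[(ii)] If $\gamma/h^2\to0$ and Assumption~\ref{A2} holds, then $\E W_N/(\gamma T)\to\infty$ and $\Theta\to\infty$.
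\end{itemize}
\end{theorem}

By passing to subsequences, Theorems~\ref{thB} and~\ref{thC}(i) give $c,h_0>0$ such that
\[
\Theta\ge c\min(1,h^2/\gamma)\qquad\text{for all }h\le h_0,\ 0<\gamma\le1 .
\]
In case (ii), identity \eqref{balance} shows that $\max_{kh\le1/\gamma}\E|P_k|^2\to\infty$. The divergence therefore occurs within one relaxation time.

\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:local} and~\ref{sec:entropy} contain the estimates shared by the three theorems. The theorems are proved in Sections~\ref{sec:pA}--\ref{sec:pC}.

\subsection{Local estimates}\label{sec:local}

The \emph{free scheme} is \eqref{chain} on $\R^{2d}$, with straight drifts and no wall. Write $Z_i^*(z)$ for the free chain started at $z$. Write $\Xi_i$ for the map given by $i$ free steps with the noise values frozen.

Let $\ell=jh\le1$ and use the coordinates $(x,p)=(q/\ell,p)$. A drift adds $a_ip/j$ to $x$. A kick or a damping changes $p$ by $\ell/j$ times a function with bounded first and second derivatives. In these coordinates, the discrete Gronwall inequality gives
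\begin{equation}\label{free}
D\Xi_i=\begin{pmatrix}I&(i/j)I\\0&I\end{pmatrix}+O(\ell),\qquad D^2\Xi_i=O(\ell),\qquad i\le3j,
\end{equation}
uniformly in the starting point and the noise.

\begin{lemma}\label{smooth}
Let $j$ be large enough and $\ell=jh$ small enough. With $|(q,p)|_\ell=|q|/\ell+|p|$,
\[
\big\|\Law(Z_j^*(z)+\zeta)-\Law(Z_j^*(z'))\big\|\le C\,\frac{|\zeta|_\ell+|z-z'|_\ell}{\sqrt{\gamma\ell}} .
\]
In particular, $|\E(\dv_pb)(Z_j^*)|\le C\|b\|_\infty/\sqrt{\gamma\ell}$ for bounded Lipschitz vector fields $b$.
\end{lemma}

\begin{proof}
Let $X_1$ and $X_2$ be the sums of the increments $\sqrt{1-e^{-2\gamma h}}\,\xi_k$ over the first $\lfloor j/2\rfloor$ steps and over the next $\lfloor j/2\rfloor$ steps. Condition on the part of the noise orthogonal to $X=(X_1,X_2)$. Then $X$ is Gaussian with variance of order $\gamma\ell$. As in \eqref{free}, the scaled endpoint is a function $\mathcal G(z,X)$ with bounded first and second derivatives, and
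\[
\partial_X\mathcal G=\begin{pmatrix}\frac34I&\frac14I\\ I&I\end{pmatrix}+O(\ell+1/j).
\]
This matrix has a bounded inverse. So a derivative of $\varphi(\mathcal G(z,X)+\zeta)$ in a unit direction of the scaled variables $(z,\zeta)$ equals its $X$-derivative along a vector field bounded in $C^1$. Gaussian integration by parts bounds its expectation by $C\|\varphi\|_\infty/\sqrt{\gamma\ell}$.
\end{proof}

In the rest of this subsection we also allow $\gamma=0$. Fix an integer $m\ge100\sum|a_i|$. For $R\ge1$ put
\[
\omega=C_0R^2\big(h+\sqrt{\gamma h}\big),\qquad v_0=C_1\omega,
\]
and suppose that $v_0\le1$. Call a step \emph{moderate} if it starts with $|p|\le4R$ and has $|\xi|\le R$. The quantities $|p|$, $|u|$ and $p_t$ are continuous at reflections. We choose $C_0$ so that, during a moderate step or its inverse, $|p|$ varies by at most $\omega$, and so do $|u|$ and $p_t$ if the step starts in the collar. A small constant $c_0$ is chosen next, in Lemma~\ref{phase}, and finally $C_1$ is taken large.

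By Taylor's formula and \eqref{split}, a moderate step that avoids the wall has $|e|\le Ch^3R^3$. A \emph{passage} is a maximal run of consecutive steps whose starting states lie in the collar and have $|\theta|\le m+3$.

\begin{lemma}\label{passage}
Suppose that all steps considered are moderate.
\begin{itemize}
\item[(i)] If the step from $z$ meets the wall, then $z$ is in the collar, $|e(z)|\le Ch(|u|+\omega)$, and either $|u|\le\omega$ or $|\theta|\le m/2$.
\item[(ii)] In a passage containing a state with $|u|\ge v_0$, each step decreases $\theta$ by $1+O(\omega/|u|)$ and has $e=O(h|u|)$. Evaluate $u,\theta,\partial_nU$ at the first state of a complete such passage. If $\dist(\theta,\mathcal C)\ge C\omega/u$, then the sum of $e$ over the passage is
\begin{equation}\label{jump}
2hu\,\partial_nU\,K(\theta)+O(h\omega).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Within one step $\rho$ varies by at most $h(|u|+\omega)\sum|a_i|$, which gives the alternative in (i). Let $(q_i,p_i)$ be the state just before the $i$th kick. Let $\int dt$ denote the signed integral over the drifts, whose total length is $h$. Then
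\[
e=\int\nabla U\cdot p\,dt-h\sum_ib_i\nabla U(q_i)\cdot p_i+O(h^2)
=\partial_nU\Big(\int u\,dt-h\sum_ib_iu_i\Big)+O(h\omega).
\]
The second equality holds because $p_t$ varies by $O(\omega)$, while $\nabla U$ and $n$ vary by $O(hR)$. This gives the bounds on $e$.

As long as $u\neq0$, the quantity $\tilde\rho=\rho\sgn u$ is continuous at reflections and has derivative $-|u|$ during drifts. Since $\theta=\tilde\rho/(h|u|)$, the phase decreases by the elapsed drift time divided by $h$, up to $O(\omega/|u|)$. If the initial phase is at distance at least $C\omega/u$ from the cuts, this determines the sign of every $u_i$. The sum of $e$ is then $hu\,\partial_nU\sum_{l\in\mathbb Z}k(\theta-l)+O(h\omega)$, where
\[
k(\theta)=|\theta|-|\theta-1|-\sum_ib_i\sgn(\theta-c_i)
\]
is supported in $[-m/2,m/2]$. The periodization of $k$ has slope $2$, jumps $-2b_i$ at $c_i+\mathbb Z$, and mean $\int_\R k=-1+2\sum b_ic_i=0$. It therefore equals $2K$.
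\end{proof}

The next lemma converts cancellation in the phase into a momentum derivative. For $v_0\le v\le4R$, put $j_v=\lfloor c_0v/\omega\rfloor$ and define the following sets of states in the collar:
\[
\mathcal L_v=\{m\le\theta\le m+3,\ v/2\le u\le2v,\ |p|\le2R\},\qquad
\mathcal N_v=\{v/4\le u\le4v,\ |p|\le3R\}.
\]

\begin{lemma}\label{phase}
Let $j=j_v$, and freeze noise values with $|\xi_k|\le R$.
\begin{itemize}
\item[(i)] If a trajectory of the true or the free scheme visits $\mathcal L_v$, then its preceding $3j$ steps avoid the wall and stay in $\mathcal N_v$. Only the last $C$ of them can have $\theta\le m+3$. In particular, if $F$ is supported in $\mathcal L_v$ and $i\le3j$, the value of $F$ after $i$ true steps is $F\circ\Xi_i$.
\item[(ii)] Let $F=a\,\phi(\theta)$. Here $a$ is smooth, supported in $\{v/2\le u\le2v,\ |p|\le2R\}$, and satisfies $|a|+v|\nabla_pa|+(v/R)|\nabla_qa|\le C$. The function $\phi$ is bounded, supported in $[m,m+3]$, and has integral zero. Put $\Phi(\theta)=\int_m^\theta\phi$. For $\mathcal I=[j,2j)$ or $\mathcal I=[2j,3j)$,
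\[
\frac1j\sum_{i\in\mathcal I}F\circ\Xi_i=\dv_pb+r,\qquad |b|+v|r|\le C\|\Phi\|_\infty\frac v{j^2}.
\]
The field $b$ is Lipschitz, and $b,r$ are supported in $\bigcup_{i\in\mathcal I}\Xi_i^{-1}(\mathcal L_v\cap\{\theta\in\supp\Phi\})\subset\mathcal N_v$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\ell=jh$. Both $\ell R$ and $\ell v$ are $O(c_0)$, and $j\ge c_0C_1-1$ is as large as we wish.

(i) Run the free scheme backwards from the state in $\mathcal L_v$. In $3j$ steps, $u$ and $|p|$ change by at most $3c_0v$. Each backward step increases $\rho$ by $h(u+O(\omega))$, and the total increase is $O(\ell v)$. The variation of $\rho$ within a step is less than $mhu/2$. So the backward trajectory stays in the collar, avoids the wall, and leaves $\{\theta\le m+3\}$ after a bounded number of steps. Steps with frozen noise are invertible, so this is also the true backward trajectory.

(ii) Let $Y=n(q)\cdot\nabla_p$ act on the initial state. A subscript $i$ denotes composition with $\Xi_i$. On $\Xi_i^{-1}(\mathcal L_v)$ we have $n(q_i)=n(q)+O(\ell R)$, so \eqref{free} gives
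\[
Y\rho_i=-ih(1+O(\ell R)),\qquad Yu_i=1+O(\ell R),\qquad Y^2\rho_i=O(\ell^2),\qquad Y^2u_i=O(\ell),
\]
and $Ya_i=O(1/v)$. Differentiating $\theta_iu_i=\rho_i/h$ once and twice yields
\[
Y\theta_i=-\frac{i}{u_i}\big(1+O(\ell R+1/j)\big),\qquad Y^2\theta_i=O(j/v^2).
\]
Now write
\[
F\circ\Xi_i=\dv_p\Big(n(q)\frac{a_i\Phi(\theta_i)}{Y\theta_i}\Big)-\Phi(\theta_i)\,Y\Big(\frac{a_i}{Y\theta_i}\Big).
\]
The vector field is $O(\|\Phi\|_\infty v/j)$, and the last term is $O(\|\Phi\|_\infty/j)$. By (i), at most $C$ indices $i$ contribute at any initial state. Averaging over $i$ finishes the proof.
\end{proof}

\subsection{Entropy estimates}\label{sec:entropy}

Let $f_k$ be the Lebesgue density of $Z_k$ and $g_k$ its density with respect to $\mu$. Define
\[
f=\frac1N\sum_{k<N}f_k,\qquad \bar\mu=f\,dz,\qquad f^t=\mathcal O_t(f\circ\Psi^{-1}),\qquad \eps^2=\frac{\E W_N}{\gamma T},\qquad \psi(x)=x+e^{-x}-1\ge0 .
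\]
The \emph{reversed splitting} has the factors of \eqref{split} in the opposite order. It equals $\Psi^{-1}$ conjugated by $p\mapsto-p$, and it again satisfies the conditions in \eqref{split}. Parts (i) and (ii) of the next lemma are forms of the fluctuation identities in \cite{Jar,Sei,SCC}.

\begin{lemma}\label{entropy}
\begin{itemize}
\item[(i)] The measure $e^{-W_k}\PP$ is a probability measure. Under it, $Z_k\sim\mu$, and the earlier states are generated backwards by alternating O steps and $\Psi^{-1}$.
\item[(ii)] We have $\Ent(f_N)\le\E W_N$ and, for $1\le j\le N$,
\begin{equation}\label{block}
j\,\E W_N\ge\sum_{k=0}^{N-j}\E\,\psi\big(W_{k+j}-W_k+\log g_k(Z_k)-\log g_{k+j}(Z_{k+j})\big).
\end{equation}
\item[(iii)] We have $I(f)\le\eps^2$, and so $\int|\nabla_pf|^2/f+\int|p|^2f\le2d+\eps^2$. If $\zeta$ is bounded and Lipschitz in $p$, then
\begin{equation}\label{stat}
\Big|\int(\zeta\circ\Psi-\zeta)\,d\bar\mu\Big|\le\gamma h\eps\|\nabla_p\zeta\|_\infty+\frac2N\|\zeta\|_\infty .
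\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Since $\Psi$ preserves volume, $e^{-e(z)}\mu(dz)$ is the image of $\mu$ under $\Psi^{-1}$. The O step is reversible for $\mu$. Induction on $k$ gives (i).

Volume preservation also gives $\Ent(f_k\circ\Psi^{-1})=\Ent(f_k)+\E e(Z_k)$. Hence
\[
\sigma_k:=\E e(Z_k)+\Ent(f_k)-\Ent(f_{k+1})=\int_0^{\gamma h}I\big(\mathcal O_t(f_k\circ\Psi^{-1})\big)\,dt\ge\gamma h\,I(f_{k+1}),
\]
and $\sum_{k<N}\sigma_k=\E W_N-\Ent(f_N)$. Let $\Sigma$ be the argument of $\psi$ in \eqref{block}. Then $\E\Sigma=\sigma_k+\dots+\sigma_{k+j-1}$. The Markov property and (i) give $\E e^{-\Sigma}\le\E[e^{-W_j}g_{k+j}(Z_j)]=1$. Thus $\E\Sigma\ge\E\psi(\Sigma)$, and summing over $k$ proves (ii).

Convexity and $I(f_0)=0$ give $I(f)\le\eps^2$ and $\int_0^{\gamma h}I(f^t)\,dt\le\gamma h\eps^2$. Finally,
\[
f^{\gamma h}-f=\frac{f_N-f_0}N,\qquad
\int\zeta\,(f^{\gamma h}-f^0)=-\int_0^{\gamma h}\!\!\int\nabla_p\zeta\cdot(\nabla_pf^t+pf^t)\,dz\,dt .
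\]
The Cauchy--Schwarz inequality now gives \eqref{stat}.
\end{proof}

\begin{lemma}\label{limit}
Suppose that $h\to0$, $T\to\infty$, $\eps$ is bounded and $\gamma\eps\to0$. Along a subsequence, $\bar\mu$ converges weakly to a probability measure $\mu_\infty$ with the following properties.
\begin{itemize}
\item[(i)] It gives no mass to $\partial G\times\R^d$, nor to any Borel set whose sections at fixed $q$ are all Lebesgue null.
\item[(ii)] $(p\cdot\nabla_q-\nabla U\cdot\nabla_p)\mu_\infty=0$ in $G\times\R^d$, in the sense of distributions.
\item[(iii)] If $\eps\to0$, then $\mu_\infty=\mu$.
\end{itemize}
Moreover, along this subsequence,
\begin{equation}\label{ui}
\lim_{M\to\infty}\limsup\int(f-M)_+\,dz=0 .
\end{equation}
\end{lemma}

\begin{proof}
Tightness follows from Lemma~\ref{entropy}(iii). Dividing \eqref{stat} by $h$, for $\zeta\in C_c^\infty(G\times\R^d)$, gives (ii).

Let $\mathcal R_r$ be the kernel that adds to $p$ a uniform vector in the ball of radius $r$. Since $\int|\nabla_pf|\le C$, we have $\|\bar\mu\mathcal R_r-\bar\mu\|\le Cr$. The same bound holds for $\mu_\infty$, which proves the second part of (i).

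For the first part, apply \eqref{stat} to $\zeta=\varphi\arctan(\tilde\rho/r)$. Here $\varphi\ge0$ is a smooth function of $(\rho,|u|,|p|)$ with compact support in $\{\rho<r_0,\ |u|>0\}$. As in Lemma~\ref{passage},
\[
\frac{\zeta\circ\Psi-\zeta}h=-\varphi\,|u|\,\frac r{r^2+\rho^2}+O(1)+O_r(h),
\]
with $O(1)$ uniform in $r$. Hence $\int\varphi|u|\,r^2(r^2+\rho^2)^{-1}d\mu_\infty\le Cr$, and so $\mu_\infty(\rho=0,\ u\ne0)=0$. The set $\{\rho=0,\ u=0\}$ has null sections. This proves (i).

If $\eps\to0$, then $\nabla_p\mu_\infty+p\mu_\infty=0$, so $p$ is standard Gaussian given $q$. By (ii), the position marginal $\varrho$ solves $\nabla\varrho+\varrho\nabla U=0$ in the connected set $G$. This proves (iii).

For \eqref{ui}, fix a small $\ell$ and let $j=\lfloor\ell/h\rfloor$. We have $\|\bar\mu\T^j-\bar\mu\|\le2j/N\to0$. By (i) and tightness, the upper limit of the probability of meeting the wall within $j$ steps from $\bar\mu$ tends to zero with $\ell$. Let $\T_*$ be the free transition operator. For small $r$ and $\ell$, it follows that $\bar\mu$ is eventually as close as we wish, in total variation, to $\bar\mu\mathcal R_r\T_*^j\mathcal R_r$. By \eqref{free}, the map from the initial momentum to the final position is a diffeomorphism with Jacobian of order $\ell^d$. So the last measure has density at most $C(r^2\ell)^{-d}$.
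\end{proof}

\subsection{Proof of Theorem~\ref{thA}}\label{sec:pA}

There are three ingredients. We replace $W_k$ by a sum of observables evaluated just before the collisions. We split this sum into a martingale and a remainder (Lemma~\ref{decomp}). We then bound exponential moments of the remainder (Lemma~\ref{fk}).

Take $R=L$, so that $\omega\asymp hL^2$ and $j_v\asymp v/(hL^2)$. Put $s=h\sqrt T\le L^{-\alpha/2}$. In this subsection $X\lesssim X'$ means $X\le L^CX'$, with $C$ independent of $\alpha$, and $\alpha$ is chosen large compared with these exponents. A quantity is \emph{negligible} if it is $O(h^r)$ for every $r$. Let $\tilde Z_k$ be the chain driven by $\xi_k\one_{|\xi_k|\le L}$, and let $\tilde\T$ be its transition operator. It agrees with $Z$ up to index $k$ on the event
\[
\Omega_k=\{|P_i|\le L\text{ for }i<k,\quad |\xi_i|\le L\text{ for }i\le k\}.
\]

Let $v$ run over the $O(L)$ scales $v_0,2v_0,4v_0,\dots$ not exceeding $4L$. Take a dyadic partition of unity $\vartheta_v\ge0$ that satisfies the conditions on $a$ in Lemma~\ref{phase}, with $\sum_v\vartheta_v=1$ for $u\ge v_0$ and $|p|\le L$. For a large constant $C_2$, define
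\begin{align*}
F&=2hu\,\partial_nU\,K(\theta)\one_{[m,m+1)}(\theta)\sum_v\vartheta_v,\\
E&=C_2h\sum_v\vartheta_v\,\one_{[m,m+3]}(\theta)\big(\omega+v\,\one_{\dist(\theta,\mathcal C)\le C_2\omega/v}\big),\\
V_0&=C_2h\omega\,\one_{\rho<r_0,\ |u|\le3v_0}+C_2h^3L^3 .
\end{align*}
We claim that on $\Omega_k$
\begin{equation}\label{proxy}
\Big|W_k-\sum_{i<k}F(Z_i)\Big|\le\sum_{i<k}(E+V_0)(Z_i)+ChL .
\end{equation}
Consider a complete passage that contains a state with $|u|\ge3v_0$. If its first phase is at distance at least $C\omega/u$ from $\mathcal C$, then the passage visits $\theta\in[m,m+1)$ exactly once. By \eqref{jump}, the sums of $e$ and $F$ over it then differ by $O(h\omega)$. Otherwise they differ by $O(hu)$. In both cases the difference is bounded by $E$ at the first state. At most two such passages are cut by the ends of the time interval, and they contribute $O(hL)$. Every remaining step either has $|u|\le3v_0$ in the collar, or avoids the wall and has $F=0$. For these steps $|e|+|F|\le V_0$. This proves \eqref{proxy}.

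Both $X=F$ and $X=E$ have the form $\sum_vX_v$ with $X_v=hv\,a_v\phi_v(\theta)$. Here $a_v$ is as in Lemma~\ref{phase}, and $\phi_v$ is bounded, supported in $[m,m+3]$, with $|\int\phi_v|\le C/j_v$. With $j=j_v$, define
\[
\bar X_v=\frac1j\sum_{i=2j}^{3j-1}\tilde\T^iX_v,\qquad
\chi_v=\frac1j\sum_{i=2j}^{3j-1}\sum_{l<i}\tilde\T^lX_v,\qquad \bar X=\sum_v\bar X_v,\qquad\chi=\sum_v\chi_v .
\]
Then $X-\bar X=\chi-\tilde\T\chi$, so
\begin{equation}\label{mart}
\sum_{i<k}X(\tilde Z_i)=M_k^X+\sum_{i<k}\bar X(\tilde Z_i)+\chi(\tilde Z_0)-\chi(\tilde Z_k),
\end{equation}
where $M_k^X=\sum_{i<k}\big(\chi(\tilde Z_{i+1})-\tilde\T\chi(\tilde Z_i)\big)$ is a martingale. Call a function $V$ \emph{small} if, with norms in $L^2(\mu)$,
\[
|V|\lesssim h^2,\qquad \Big|\int Vg^2\,d\mu\Big|\lesssim h^3\big(\|g\|^2+\|g\|\,\|\nabla_pg\|\big)\quad\text{for all }g .
\]

\begin{lemma}\label{decomp}
The functions $\bar F,\bar E,V_0$ are small. For $X\in\{F,E\}$, $k\le N$ and $\lambda\in\R$,
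\[
|\chi|\le ChL,\qquad|\chi\bar X|+|X\bar X|\lesssim h^4/\sqrt\gamma,\qquad \E e^{\lambda M_k^X}\le\exp(L^C\lambda^2s^2).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{phase}(i), $\chi_v$ and $\bar X_v$ are supported in $\mathcal N_v$, with $|\chi_v|\le Chv$ and $|\bar X_v|\le Chv/j\lesssim h^2$. Subtract $(\int\phi_v)\one_{[m,m+1]}$ from $\phi_v$. The subtracted part contributes $O(hv/j^2)$ to $\bar X_v$. Apply Lemma~\ref{phase}(ii) to the rest and average over the noise. This gives
\begin{equation}\label{div}
\bar X_v=\dv_pb+r,\qquad|b|+v|r|\le Chv^2/j^2\lesssim h^3,
\end{equation}
with $b,r$ supported in $\mathcal N_v$. Integration by parts bounds $\int(\dv_pb)g^2d\mu$ as required. The one-dimensional Sobolev inequality in the variable $u$ gives
\[
\int_{\rho<r_0,\ |u|\le4v}g^2\,d\mu\lesssim v\big(\|g\|^2+\|g\|\,\|\nabla_pg\|\big),
\]
which handles $r$ and $V_0$. Summing over the scales proves smallness.

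The average of $\tilde\T^iX_v$ over $j\le i<2j$ also has a representation \eqref{div}, and $\bar X_v$ is the expectation of this average after $j$ free steps. Restoring Gaussian noise in those $j$ steps causes a negligible error. Lemma~\ref{smooth} then gives $|\bar X_v|\lesssim h^3\big((\gamma v)^{-1/2}+v^{-1}\big)$. On $\mathcal N_v$ we have $|\chi|+|X|\le Chv$, and the product bound follows.

Finally, apply \eqref{mart} to $X_v$ alone. By Lemma~\ref{phase}(i), the increment of its martingale over at most $j$ consecutive steps is bounded by $Chv$. There are at most $N/j+1\lesssim T/v$ such blocks. The Azuma--Hoeffding bound for each scale, followed by H\"older's inequality over the scales, proves the last estimate.
\end{proof}

\begin{lemma}\label{fk}
If $V$ is small and $k\le N$, then
\[
\E\Big[\exp\Big(\frac{L^{\alpha/4}}s\Big|\sum_{i<k}V(Z_i)\Big|\Big)\one_{\Omega_k}\Big]\le C .
\]
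\end{lemma}

\begin{proof}
Write $O=O_{\gamma h}$, and let $|\lambda|\le3L^{\alpha/4}/s$. Smallness and \eqref{ou} give
\begin{align*}
\|e^{\lambda V}Og\|^2&\le\|g\|^2-2\gamma h\|\nabla_pOg\|^2+L^C|\lambda|h^3\big(\|g\|^2+\|g\|\|\nabla_pOg\|\big)+L^C\lambda^2h^4\|g\|^2\\
&\le\big(1+L^C(|\lambda|h^3+\lambda^2h^5/\gamma)\big)\|g\|^2,
\end{align*}
where we used $\gamma\le h$. The operator $\mathcal Ug=e^{-e/2}\,g\circ\Psi$ is an isometry of $L^2(\mu)$, because $\Psi$ preserves volume. Since $O$ is self-adjoint and $O1=1$,
\begin{equation}\label{fk1}
\E e^{-W_k/2+\lambda\sum_{i<k}V(Z_i)}=\big\langle1,(Oe^{\lambda V}\mathcal U)^k1\big\rangle
\le\exp\big(L^C(|\lambda|s^2+\lambda^2s^2h^2/\gamma)\big)\le2 .
\end{equation}
The last inequality uses $s\le L^{-\alpha/2}$ and $h^2/\gamma\le L^{-\alpha}$.

It remains to remove the weight $e^{-W_k/2}$. Put $V^+=\bar F+\bar E+V_0$. By \eqref{proxy} and \eqref{mart}, on $\Omega_k$ we have $W_k-\sum_{i<k}V^+(Z_i)\le M_k^F+M_k^E+ChL$. For $\lambda=\pm L^{\alpha/4}/s$, the Cauchy--Schwarz inequality gives
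\[
\Big(\E\big[e^{\lambda\sum_{i<k}V(Z_i)}\one_{\Omega_k}\big]\Big)^2\le
\E e^{-W_k/2+\sum_{i<k}(2\lambda V+V^+/2)(Z_i)}\;\E e^{(M_k^F+M_k^E+ChL)/2}.
\]
The first factor is bounded by \eqref{fk1}, applied to the small function $V+V^+/(4\lambda)$. The second is bounded by Lemma~\ref{decomp}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thA}}]
Combining \eqref{proxy}, \eqref{mart} and the two lemmas, we obtain
\begin{equation}\label{Wexp}
\E\big[e^{|W_k|/(sL^C)}\one_{\Omega_k}\big]\le C\quad(k\le N),\qquad
\big\|(W_N-M_N^F)\one_{\Omega_N}\big\|_2\le\|M_N^E\|_2+o(s).
\end{equation}

\emph{Large momenta.} By Lemma~\ref{entropy}(i) and the Cauchy--Schwarz inequality,
\[
\PP\big(\Omega_k,\ |P_k|>L/4\big)^2\le\E\big[e^{W_k}\one_{\Omega_k}\big]\,\mu(|p|>L/4)\le Ce^{-cL^2}.
\]
Since $N\le h^{-3}$, all momenta and noises up to index $N$ are at most $L/4$, outside an event of negligible probability.

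The same conclusion holds for the reversed splitting. By Lemma~\ref{entropy}(i), it therefore holds for the backward chain under $e^{-W_k}\PP$. If $\hat\xi$ is the noise of a backward O step from momentum $p$, the corresponding forward noise is $\sqrt{1-e^{-2\gamma h}}\,p-e^{-\gamma h}\hat\xi$. Hence $\E[e^{-W_k}\one_{\Omega_k^c}]$ is negligible, uniformly in $k\le N$. The quantity $\E[W_N^2\one_{\Omega_N^c}]$ is negligible too, because $|e|\le C(1+|p|)$ and $\E|P_k|^4\le C(\gamma h)^{-4}$.

\emph{Variance.} Put $\chi'=\chi-X$, so that $\tilde\T\chi=\chi'+\bar X$. Orthogonality of martingale increments gives
\[
\E(M_N^X)^2=\sum_{k<N}\E\big[\chi^2-(\tilde\T\chi)^2\big](\tilde Z_k)+O(h^2L^2)
=\sum_{k<N}\E D(\tilde Z_k)+o(s^2),\qquad D=X^2+2X\chi' .
\]
Here we used Lemma~\ref{decomp} to bound $N|2\bar X\chi'+\bar X^2|\lesssim s^2h/\sqrt\gamma$.

The function $D$ is supported in the layers $\mathcal L_v$, and $|D|\le Ch^2u^2$. By Lemma~\ref{phase}(i), $\sum_{k<N}|D(\tilde Z_k)|\lesssim s^2$ on every path. Let $\Omega'=\Omega_N\cap\{\max_{k\le N}|W_k|\le sL^{C+2}\}$, with $C$ as in \eqref{Wexp}. Its complement is negligible under $\PP$ by \eqref{Wexp}. It is also negligible under each $e^{-W_k}\PP$, by the Cauchy--Schwarz inequality on $\Omega_k$. Since $\E[e^{-W_k}D(Z_k)]=\mu(D)$, we conclude that
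\[
\Big|\sum_{k<N}\E D(\tilde Z_k)-N\mu(D)\Big|\lesssim s^3 .
\]

To compute $\mu(D)$, use $dq=(1+O(hL))\,hu\,d\theta\,dS$ in the layers. For $X=E$ we have $|D|\le ChuE$, so $|\mu(D)|\lesssim h^4$. For $X=F$, the product $F\chi'$ is nonzero only if a second visit to $\theta\in[m,m+1)$ can occur in the same approach to the wall. This requires $\theta\ge m+1-C\omega/u$, so $|\mu(F\chi')|\lesssim h^4$. Finally, \eqref{Gamma} gives $\mu(F^2)=(2\Gamma+o(1))h^3$. Thus $\|M_N^E\|_2=o(s)$, and \eqref{Wexp} yields $\E W_N^2=(2\Gamma+o(1))s^2$.

\emph{Mean.} Since $\E e^{-W_N}=1$, we have $\E W_N=\E\psi(W_N)$. The contribution of $\Omega_N^c$ is negligible. On $\Omega_N$ we use $\psi(x)=x^2/2+O(|x|^3e^{|x|})$ and \eqref{Wexp}. This gives $\E W_N=\frac12\E W_N^2+O(L^Cs^3)=(\Gamma+o(1))s^2$. The entropy bound follows from Lemma~\ref{entropy}(ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thB}}\label{sec:pB}

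By \eqref{block}, it suffices to show that no function of the endpoints of a short trajectory can cancel its energy error. Fix $R\ge1$ and $0<\kappa<1/2$. For small $\ell$, let $j=\lfloor\ell/h\rfloor$, and consider the states in the collar that will collide well inside the next $j$ steps:
\[
S_\ell=\{|p|<R,\ u>1/R,\ \kappa\ell<\rho/u<(1-\kappa)\ell\}.
\]
In this subsection $o(1)$ refers to the iterated limit in which first $h\to0$ with $h^2/\gamma\to0$, and then $\ell\to0$. We write $\E_z$ for expectation given $Z_0=z$.

\begin{lemma}\label{bridge}
Uniformly in almost every $z\in S_\ell$ and in measurable real functions $g$,
\[
\E_z\,\psi\big(W_j+g(Z_j)\big)\ge h^2\big(2\Lambda u^2(\partial_nU)^2-o(1)\big),
\]
where $u$ and $\partial_nU$ are evaluated at $z$.
\end{lemma}

\begin{proof}
Put $j_1=\lfloor\kappa j/2\rfloor$. By Doob's inequality, the following holds with probability $1-o(1)$. The momentum stays within $o(1)$ of $p$ before the first passage, and within $o(1)$ of $p-2un$ after it. There is exactly one passage, and it lies between the indices $j_1$ and $j-j_1$. Let $\theta_*$ be its first phase.

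The passage begins at a stopping time and has bounded length, so its noise values are bounded in probability. Lemma~\ref{passage}, with $|\log h|$ as the bound on momenta and noises, gives
\begin{equation}\label{Wj}
W_j/h=2u\,\partial_nU\,K(\theta_*)+o(1)
\end{equation}
in probability, unless $\theta_*$ is within $o(1)$ of a cut.

We claim that $\theta_*$ modulo one is asymptotically uniform and independent of $Z_j$. Fix $\tau\in[0,1]$. At index $j_1$, start a second trajectory $Z'$ from $Z_{j_1}+(\tau hp,0)$. By Lemma~\ref{smooth} and $h=o(\sqrt\gamma)$, its law is $o(1)$-close in total variation to that of the original trajectory from index $j_1$ on.

Drive both trajectories with the same noise. By \eqref{free}, until they reach the wall their positions differ by $\tau hp+O(\ell h)$ and their momenta by $O(h)$. Hence $\theta_*'=\theta_*-\tau+o(1)$ modulo one. Both trajectories complete the passage within a bounded number of steps. Each then has the reflected momentum up to an error $O(h+\sqrt{\gamma h})$ in probability, and their positions differ by $O(h)$. For fixed $\ell$, their distance at index $j-j_1$ is therefore $o(\sqrt\gamma)$ in probability, again by \eqref{free}. By Lemma~\ref{smooth}, the conditional laws of $Z_j$ and $Z_j'$, given the past at that index, are $o(1)$-close in probability.

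Let $\varphi(\theta,z')$ be bounded, and $1$-periodic and uniformly Lipschitz in $\theta$. We have shown that
\[
\E_z\varphi(\theta_*,Z_j)=\E_z\varphi(\theta_*',Z_j')+o(1)=\E_z\varphi(\theta_*-\tau,Z_j)+o(1).
\]
The errors are uniform in $\tau$, and depend on $\varphi$ only through its bound and its Lipschitz constant. Averaging over $\tau$ proves the claim. In particular, $\theta_*$ is unlikely to be near a cut, so in \eqref{Wj} we may approximate $K$ by Lipschitz functions.

For fixed $M$ we have $\psi(hx)\ge(1-o(1))h^2\min(x^2/2,M)$, uniformly in $x$. Put $a=2u\,\partial_nU$. The claim and \eqref{Wj} give
\[
h^{-2}\E_z\psi\big(W_j+g(Z_j)\big)\ge\inf_{x\in\R}\int_0^1\min\Big(\frac{(aK(\theta)+x)^2}2,M\Big)d\theta-o(1).
\]
Choose $M\ge5a^2\|K\|_\infty^2$ for all $z\in S_\ell$. If $|x|\le2|a|\|K\|_\infty$, the integral equals $(a^2\Lambda+x^2)/2$. Otherwise the integrand is at least $a^2\|K\|_\infty^2/2$. In both cases the integral is at least $a^2\Lambda/2$.
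\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thB}}]
We may pass to a subsequence on which $\E W_N/(h^2T)$ tends to its lower limit, and we may assume that this limit is finite. Then $\eps\to0$, so $\bar\mu\to\mu$ weakly by Lemma~\ref{limit}. Condition on $Z_k$ in \eqref{block} and apply Lemma~\ref{bridge}. Since $j/N\to0$, we obtain
\[
\liminf\frac{\E W_N}{h^2T}\ge\frac1\ell\int_{S_\ell}\big(2\Lambda u^2(\partial_nU)^2-o(1)\big)\,d\mu .
\]
For given $u$, the set $S_\ell$ has width $(1-2\kappa)\ell u$ in the variable $\rho$. Let $\ell\to0$, then $\kappa\to0$ and $R\to\infty$. The right-hand side tends to \eqref{Gamma}.

For the bound on $\Theta$, choose for each $(h,\gamma)$ a time $T\ge1/(\gamma h)$ at which $\E W_N/(\gamma T)$ is within $h^3$ of the lower limit in \eqref{theta}, and apply the first bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thC}}\label{sec:pC}

We argue by contradiction. If the heating were too weak, the limit measure would have no collisions at points where $\partial_nU\ne0$ (Lemma~\ref{cut}). On the other hand, it must contain arbitrarily fast particles (Lemma~\ref{fast}), and these cannot avoid the wall. Throughout this subsection we consider a sequence with
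\begin{equation}\label{regime}
h\to0,\qquad\gamma=O(h^2),\qquad\gamma T\ge\tfrac12,\qquad\eps=O(1),\qquad\gamma\eps=o(h^2),
\end{equation}
along which the conclusions of Lemma~\ref{limit} hold.

For a state in the collar put $w=(y,p_t,|u|)$, where $y$ is the nearest boundary point. Then $(w,\theta)$ are coordinates where $u\neq0$.

Consider also the states whose exact Hamiltonian trajectory first meets the wall transversally. Parametrize them by the value $w$ at impact and by the time to impact $\tau\in(0,\tau_-(w))$. Here $\tau_-(w)$ is the backward flight time. Taylor's formula for $\rho$ gives $\tau_-(w)\ge cu/(1+|p|^2)$. By Lemma~\ref{limit}(ii), on this set
\begin{equation}\label{flux}
\mu_\infty=\nu(dw)\,d\tau
\end{equation}
for a Radon measure $\nu$ on $\{u>0\}$, the collision flux.

\begin{lemma}\label{cut}
Under \eqref{regime}, $\nu$ vanishes on $\{\partial_nU(y)\ne0\}$.
\end{lemma}

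\begin{proof}
Fix $v>0$ and $R\ge\max(1,v)$. Let $a(w)$ be smooth and supported in $\{v/2<|u|<2v,\ |p|<2R\}$. Constants may depend on these choices. Put $m'=2m+3$. For $\phi\in C_c^\infty(m,m+3)$ define
\[
F_{\rm in}=a(w)\phi(\theta),\qquad F_{\rm out}=a(w)\phi(\theta+m').
\]
These are supported just before and just after a collision, respectively.

\emph{Step 1: the phase distribution is regular on each side of a collision.} We use Lemma~\ref{phase} for the deterministic map $\Psi$, that is, with $\gamma=0$ in the definitions of $\omega$ and $\Xi_i$. Then $jh$ tends to some $\ell_*>0$. Put
\[
\bar F=\frac1j\sum_{i=j}^{2j-1}F_{\rm in}\circ\Psi^i,\qquad \chi=\frac1j\sum_{i=j}^{2j-1}\sum_{l<i}F_{\rm in}\circ\Psi^l .
\]
We have $F_{\rm in}-\bar F=\chi-\chi\circ\Psi$, with $|\chi|\le C_\phi$ and $|\nabla_p\chi|\le C_\phi/h$. By \eqref{stat} and \eqref{regime},
\begin{equation}\label{transport}
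\int(F_{\rm in}-\bar F)\,d\bar\mu=O_\phi(\gamma\eps+\gamma h)=o(h^2).
\end{equation}

Suppose that $\int\phi=0$, and let $\Phi$ be its primitive. Lemma~\ref{phase}(ii) and Lemma~\ref{entropy}(iii) give
\[
\Big|\int\bar F\,d\bar\mu\Big|\le Ch^2\|\Phi\|_\infty\int_{\mathcal S}\big(|\nabla_pf|+f\big)\le Ch^2\|\Phi\|_\infty\,\bar\mu(\mathcal S)^{1/2}.
\]
Here $\mathcal S$ is the support described in Lemma~\ref{phase}(ii). By volume preservation, its Lebesgue measure is at most $C|\supp\Phi|$. The same argument applies to $F_{\rm out}$, with $\Psi^{-1}$ in place of $\Psi$ and with Lemma~\ref{phase} for the reversed splitting. By \eqref{ui}, there is a bounded increasing function $\delta$ with $\delta(0+)=0$ such that
\begin{equation}\label{regular}
\limsup h^{-2}\Big(\Big|\int F_{\rm in}\,d\bar\mu\Big|+\Big|\int F_{\rm out}\,d\bar\mu\Big|\Big)\le\|\Phi\|_\infty\,\delta(|\supp\Phi|)
\qquad\text{whenever }\int\phi=0 .
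\end{equation}

Next take $\phi$ with $\sum_{l\in\mathbb Z}\phi(\cdot+l)=1$. The free deterministic scheme converges to the Hamiltonian flow. Hence $\bar F/h$ converges boundedly to $\ell_*^{-1}a(w)\one_{\ell_*<\tau<2\ell_*}$, in the coordinates of \eqref{flux}. The convergence is uniform away from the $\mu_\infty$-null set $\tau\in\{\ell_*,2\ell_*\}$. So \eqref{transport} gives $h^{-1}\int F_{\rm in}\,d\bar\mu\to\int a\,d\nu$. Together with \eqref{regular}, and since $a,v,R$ are arbitrary, this shows that
\begin{equation}\label{equi}
h^{-1}\bar\mu\to\nu(dw)\,d\theta\qquad\text{vaguely on }\{u>0,\ m<\theta<m+3\}.
\end{equation}

\emph{Step 2: the collision map is discontinuous.} For $\theta\in(m,m+3)\setminus\mathcal C$ we have, locally uniformly,
\begin{equation}\label{expand}
w\circ\Psi^{m'}=w+h\,\mathcal V(w,\theta)+O(h^2),\qquad \theta\circ\Psi^{m'}=\theta-m'+h\,\mathcal Q(w,\theta)+O(h^2).
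\end{equation}
We compute the contributions to $\mathcal V$ and $\mathcal Q$. During a drift, with time measured in units of $h$, the derivatives of $(w,\theta)$ are $(0,-1)+O(h)$, and they are smooth on each side of $\theta=0$. The first-order contribution of a drift is thus an integral of a piecewise smooth function over the phases it traverses. These signed integrals add up to a single integral from $\theta$ to $\theta-m'$, which is smooth for all $\theta\in(m,m+3)$.

The $i$th kick of step $l$, where $0\le l<m'$, occurs at phase $\theta-l-c_i+O(h)$. It leaves $y$ unchanged, and its first-order effect on $p_t$ does not depend on $\theta$. To first order it changes $|u|$ by $h\beta_{li}$ and the phase by $-h(\theta-l-c_i)\beta_{li}/|u|$, where
\[
\beta_{li}=-b_i\,\partial_nU\,\sgn(\theta-l-c_i).
\]

Since $\sum b_i=1$, there is a cut $\theta_0\in(m+1,m+2]$ for which $\bar b=\sum_{i:\,c_i\in\theta_0+\mathbb Z}b_i$ is nonzero. Let $[\,\cdot\,]$ denote the jump as $\theta$ increases through $\theta_0$. The computation above gives
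\begin{equation}\label{jumps}
[\mathcal V]\cdot\nabla a=-2\bar b\,\partial_nU\,\partial_ua,\qquad[\partial_\theta\mathcal Q]=2\bar b\,\partial_nU/u .
\end{equation}

\emph{Step 3: matching.} Let $\eta$ be small. Take $\phi=\phi_+-\phi_-$, where $\phi_\pm\ge0$ are smooth, have integral one, and are supported in $\{\eta<\pm(\theta-\theta_0)<2\eta\}$. Then $\|\Phi\|_\infty=1$ and $|\supp\Phi|\le4\eta$.

The support of $\phi$ avoids the cuts. For small $h$, the functions $F_{\rm out}\circ\Psi^l$, $0\le l\le m'$, are therefore smooth, with $p$-gradients $O_\phi(1/h)$. Applying \eqref{stat} $m'$ times gives
\[
\int F_{\rm out}\,d\bar\mu=\int F_{\rm out}\circ\Psi^{m'}d\bar\mu+o(h^2).
\]
By \eqref{expand}, $F_{\rm out}\circ\Psi^{m'}=F_{\rm in}+h(\phi\,\mathcal V\cdot\nabla a+\phi'a\mathcal Q)+O_\phi(h^2)$. The remainder is supported in a fixed compact subset of the region in \eqref{equi}. We divide by $h^2$, use \eqref{regular} and \eqref{equi}, and integrate by parts in $\theta$. The result is
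\[
\Big|\iint\big(\mathcal V\cdot\nabla a-a\,\partial_\theta\mathcal Q\big)(\phi_+-\phi_-)\,d\theta\,d\nu\Big|\le\delta(4\eta).
\]
Letting $\eta\to0$ and using \eqref{jumps}, we find
\[
\int\partial_nU\;\partial_u(ua)\,\frac{d\nu}u=0 .
\]
By a partition of unity, this holds for every smooth $a$ with compact support in $\{u>0\}$. Hence, on $\{\partial_nU\neq0\}$, we have $\nu=u\,du\,\nu_0(dy\,dp_t)$ for some measure $\nu_0$. However, \eqref{flux} implies $\int\tau_-\,d\nu\le1$, whereas $\int_0^\infty u^2(1+|p_t|^2+u^2)^{-1}du=\infty$. Therefore $\nu_0=0$.
\end{proof}

The friction may be much smaller than any power of $h$, so we cannot rely on approximate energy conservation over times of order $1/\gamma$. The next lemma uses volume preservation instead.

\begin{lemma}\label{fast}
Under \eqref{regime}, $\mu_\infty(|p|>R)>0$ for every $R$.
\end{lemma}

\begin{proof}
Suppose not. Then $\bar\mu(S)\to1$ for $S=G\times\{|p|<R+1\}$. After passing to a subsequence, either $\gamma T$ is bounded or $\gamma T\to\infty$.

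Suppose that $\gamma T$ is bounded. For $k\le N$, the function $\T^k\one_S$ takes values in $[0,1]$ and has Lebesgue integral $e^{d\gamma hk}|S|\le C$. The Gibbs density is bounded below on a set of volume $2C$. So $\PP(Z_k\in S)=\mu(\T^k\one_S)\le1-c$ for all $k\le N$, a contradiction.

Now suppose that $\gamma T\to\infty$. Fix $\lambda>0$ and put $\varphi_t=\log(1+\lambda f^t)$ for $0\le t\le\gamma h$. Volume preservation gives $\int\varphi_0=\int\log(1+\lambda f)$. Since $\|f^{\gamma h}-f\|_1\le2/N$,
\[
\Big|\int\varphi_{\gamma h}-\int\varphi_0\Big|\le2\lambda/N=o(\gamma h).
\]
On the other hand, integration by parts gives
\[
\frac d{dt}\int\varphi_t=\int|\nabla_p\varphi_t|^2+d\int\Big(\frac{\lambda f^t}{1+\lambda f^t}-\varphi_t\Big)\ge\int|\nabla_p\varphi_t|^2-d\int\varphi_t .
\]
So there is $t$ with $\int|\nabla_p\varphi_t|^2\le d\int\varphi_t+o(1)$.

The mass of $f^t$ in $\{|p|>R+2\}$ tends to zero. Since $\varphi_t\le\lambda f^t$, so does the integral of $\varphi_t$ over that set. The Poincar\'e inequality in $p$, on the ball of radius $2(R+2)$, then gives $\int\varphi_t\le C(\int|\nabla_p\varphi_t|^2)^{1/2}+o(1)$. Consequently $\limsup\int\varphi_t\le C$, with $C$ independent of $\lambda$.

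The semigroup $\mathcal O_t$ increases the supremum of a density by at most the factor $e^{dt}$. By \eqref{ui}, there is thus a fixed $M$ with $\int\min(f^t,M)\ge1/2$ eventually. Concavity gives $\int\varphi_t\ge\log(1+\lambda M)/(2M)$. For large $\lambda$ this is a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thC}}]
(i) Suppose that $\eps\to0$ along a subsequence. Then \eqref{regime} holds, and $\mu_\infty=\mu$ by Lemma~\ref{limit}(iii). The flux of $\mu$ has a strictly positive density. Since $\partial_nU\not\equiv0$, this contradicts Lemma~\ref{cut}.

(ii) Suppose that $\eps$ is bounded along a subsequence. Since $\gamma=o(h^2)$, \eqref{regime} holds again. Let $q(t)$ be the Hamiltonian trajectory in $\R^d$ starting from $(q,p)$. Choose $t_0$ so small that $\partial q(t)/\partial p=t(I+O(t^2))$ is invertible for $0<t<t_0$. Then choose $R$ so large that every trajectory with $q\in G$ and $|p|>R$ meets $\partial G$ before time $t_0$.

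For fixed $q\in G$, the set $\mathcal M=\{(t,p):0<t<t_0,\ q(t)\in\partial G\}$ is a smooth manifold of dimension $d$. Tangential impacts are the critical points of its projection onto $p$. By Sard's theorem, they occur only for a null set of $p$. The map $\mathcal M\to\partial G$, $(t,p)\mapsto q(t)$, is a submersion. By Assumption~\ref{A2}, impacts at points where $\partial_nU=0$ also occur only for a null set of $p$.

By Lemma~\ref{limit}(i), $\mu_\infty$-almost every state with $|p|>R$ therefore has a transversal first impact at a point where $\partial_nU\ne0$. By \eqref{flux} and Lemma~\ref{cut}, such states have $\mu_\infty$-measure zero. This contradicts Lemma~\ref{fast}.

In both parts, the assertion about $\Theta$ follows by choosing $T$ as at the end of the proof of Theorem~\ref{thB}.
\end{proof}

\section{Conclusions}\label{sec:concl}

In a smooth bounded domain with a nonzero normal force, collisional splitting integrators heat the system at the wall. The cancellation observed in \cite{LST} removes the mean of the first-order collision error, but its variance remains and determines the heating rate. As a result, schemes of the form \eqref{split}--\eqref{chain} have order at most two for the kinetic temperature, and they require $h^2\ll\gamma$ for consistency. To remove the term $\Gamma h^2$, one has to leave this class of schemes, for example by treating the normal force within the collision step, in the spirit of \cite{HLL,BL}.

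Several questions remain open. Theorem~\ref{thA} has logarithmic margins and does not reach the invariant measure, since our estimates give no control of the chain once it attains very large speeds. We have not identified the limiting law when $\gamma/h^2$ tends to a positive constant. The order barrier concerns the kinetic temperature at the O step, and it does not exclude higher accuracy for particular observables or after postprocessing. Finally, the case $\gamma=0$ and domains with corners are not covered.

\begin{thebibliography}{99}\small

\bibitem{AVZ} A. Abdulle, G. Vilmart and K. C. Zygalakis. Long time accuracy of Lie--Trotter splitting methods for Langevin dynamics. \emph{SIAM J. Numer. Anal.} 53 (2015), 1--16.

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BG} G. Benettin and A. Giorgilli. On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. \emph{J. Stat. Phys.} 74 (1994), 1117--1143.

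\bibitem{BL} S. D. Bond and B. J. Leimkuhler. Stabilized integration of Hamiltonian systems with hard-sphere inequality constraints. \emph{SIAM J. Sci. Comput.} 30 (2007), 134--147.

\bibitem{BO} N. Bou-Rabee and H. Owhadi. Long-run accuracy of variational integrators in the stochastic context. \emph{SIAM J. Numer. Anal.} 48 (2010), 278--297.

\bibitem{BP} G. Bussi and M. Parrinello. Accurate sampling using Langevin dynamics. \emph{Phys. Rev. E} 75 (2007), 056707.

\bibitem{CFS} I. P. Cornfeld, S. V. Fomin and Ya. G. Sinai. \emph{Ergodic Theory}. Springer, 1982.

\bibitem{DD} J. de Simoi and D. Dolgopyat. Dynamics of some piecewise smooth Fermi--Ulam models. \emph{Chaos} 22 (2012), 026124.

\bibitem{DBZM} V. Dinh, A. Bilge, C. Zhang and F. A. Matsen IV. Probabilistic path Hamiltonian Monte Carlo. arXiv:1702.07814, 2017.

\bibitem{DFZ} H. Du, Q. Feng and L. Zhu. Sharp hypocoercive convergence estimates for underdamped Langevin dynamics with specular reflection. arXiv:2608.17022, 2026.

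\bibitem{HLW} E. Hairer, C. Lubich and G. Wanner. \emph{Geometric Numerical Integration}, 2nd edition. Springer, 2006.

\bibitem{HMS} E. Hairer, R. I. McLachlan and R. D. Skeel. On energy conservation of the simplified Takahashi--Imada method. \emph{ESAIM Math. Model. Numer. Anal.} 43 (2009), 631--644.

\bibitem{HLL} Y. A. Houndonougbo, B. B. Laird and B. J. Leimkuhler. A molecular dynamics algorithm for mixed hard-core/continuous potentials. \emph{Mol. Phys.} 98 (2000), 309--316.

\bibitem{Jar} C. Jarzynski. Nonequilibrium equality for free energy differences. \emph{Phys. Rev. Lett.} 78 (1997), 2690--2693.

\bibitem{KL} C. Kipnis and C. Landim. \emph{Scaling Limits of Interacting Particle Systems}. Springer, 1999.

\bibitem{KV} C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104 (1986), 1--19.

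\bibitem{LMS} B. Leimkuhler, C. Matthews and G. Stoltz. The computation of averages from equilibrium and nonequilibrium Langevin molecular dynamics. \emph{IMA J. Numer. Anal.} 36 (2016), 13--79.

\bibitem{LST} B. Leimkuhler, A. Sharma and M. V. Tretyakov. Numerical integrators for confined Langevin dynamics. arXiv:2404.16584, 2024.

\bibitem{LL} A. J. Lichtenberg and M. A. Lieberman. \emph{Regular and Chaotic Dynamics}, 2nd edition. Springer, 1992.

\bibitem{Mos} J. Moser. On Harnack's theorem for elliptic differential equations. \emph{Comm. Pure Appl. Math.} 14 (1961), 577--591.

\bibitem{RW} X. Ros-Oton and M. Weidner. Optimal regularity for kinetic Fokker--Planck equations in domains. arXiv:2505.11943, 2025.

\bibitem{Sei} U. Seifert. Entropy production along a stochastic trajectory and an integral fluctuation theorem. \emph{Phys. Rev. Lett.} 95 (2005), 040602.

\bibitem{SCC} D. A. Sivak, J. D. Chodera and G. E. Crooks. Using nonequilibrium fluctuation theorems to understand and correct errors in equilibrium and nonequilibrium simulations of discrete Langevin dynamics. \emph{Phys. Rev. X} 3 (2013), 011007.

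\end{thebibliography}
\end{document}
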